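# Second-generation neural fields with random data: sharp bounds and finite-size fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-generation neural fields, which describe quadratic integrate-and-fire neurons with Lorentzian excitabilities, coupled by instantaneous synapses and gap junctions. We prove that they are globally well posed on continuous functions, for bounded inputs and for kernels of any sign and size. At positive times, solutions obey a bound which is independent of the initial condition and cubic in the kernel norms. The exponent is optimal, and the bound gives time-uniform moment estimates for problems with random data. We then determine the uncertainty that the field inherits from the spiking network. For Hölder kernels, and $N$ neurons with independently sampled positions, excitabilities and Lorentzian initial voltages, smooth averages of the activity over a finite time interval fluctuate on the scale $\sqrt{\log N/N}$. To this order the network is the field driven by a time-independent random input, observed with a time-independent error. Both are asymptotically Gaussian, with explicit covariance.

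## 1. Introduction

A cortical model can be used for prediction only if one knows how far to trust its output. For classical neural fields, Avitabile, Cavallini, Dubinkina and Lord [1] have developed a theory in which kernel, firing rate, stimulus and initial state are random (see [2] for numerical schemes). In those models the firing rate function is postulated. In *second-generation* models the rate is a state variable, obtained from a spiking network by the Ott–Antonsen reduction [8, 12, 14, 16]. The authors of [1] single out these models as a target for their theory, and identify the obstacle: their well-posedness had not been established.

We remove this obstacle, and then address a further question. A second-generation field stands for a finite network of randomly drawn neurons, so it carries an uncertainty which the modeller does not choose. We compute its size and its law, and find that it leads to a problem with random data in the sense of [1].

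### Deterministic model, and sources of randomness

On a compact cortex $D$, the firing rate $r$ and mean voltage $v$ satisfy

$$
\begin{aligned}
\partial_t r&=\Delta/\pi+2rv-\gamma r,\qquad\qquad \gamma(x)=\int_D c(x,x')\,dx',\\
\partial_t v&=v^2-\pi^2r^2+g+\int_D w(x,x')r(x',t)\,dx'+\int_D c(x,x')\big[v(x',t)-v(x,t)\big]dx'.
\end{aligned}\tag{1.1}
$$

Here $w$ is the synaptic kernel, $c$ the gap junction kernel, $g$ the input, and $\Delta>0$ the heterogeneity. The case $c=0$ is studied in [6], and the full model in [15]. The underlying network is

$$
V_j'=V_j^2+\eta_j+g(x_j,t)+\frac1N\sum_{k=1}^N w(x_j,x_k)\sum_m\delta(t-t_k^m)+\frac1N\sum_{k=1}^N c(x_j,x_k)(V_k-V_j).\tag{1.2}
$$

At the spike times $t_j^m$ the voltage $V_j$ reaches $+\infty$ and restarts from $-\infty$. The excitabilities $\eta_j$ are centred Lorentzian (Cauchy) variables of half-width $\Delta$.

The vector field in (1.1) is quadratic, whereas the estimates in [1] use a global Lipschitz constant. Existing work on (1.1) concerns patterns and their bifurcations [6, 9, 15], and its derivations start from a continuity equation for infinitely many neurons. Finite-size effects have been treated by formal methods [3, 7]. The closest study is by Klinshov and Kirillov [7], who describe a shot noise of order $N^{-1/2}$ in a single population, after replacing the constant component of the activity by its limit.

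### A motivating example

Set $w=c=g=0$. Neuron $j$ then fires at frequency $\sqrt{(\eta_j)_+}/\pi$, which has infinite variance. The mean frequency of the network therefore fluctuates on the scale $\sqrt{\log N/N}$, and the fluctuation is constant in time. It is not clear that this picture survives coupling, since every spike sends a Dirac mass and a nonintegrable voltage singularity to the other neurons. We show that it does. For constant kernels, the feedback amounts to shifting $g$ by an asymptotically Gaussian constant of variance
$$
\frac{\Delta}{\pi}\Big(c^2+\frac{w^2}{\pi^2}\Big)\frac{\log N}{N}.
$$

### Summary of main results

We are not aware of earlier proofs of the following statements.

1. For bounded continuous inputs, kernels in $C(D,L^1(D))$, and continuous initial data with $r\ge0$, system (1.1) has a unique global solution. It satisfies
$$
|r|+|v|\le C\Delta^{-1}\big(1+\|w\|+\|c\|+(\|g\|+\Delta)^{1/2}+t^{-1}\big)^3,
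$$
with an absolute constant $C$ (Theorems 4.1 and 4.2).
2. For fixed $\Delta$, random kernels in $L^{3p}$ and inputs in $L^{3p/2}$ give solutions in $L^p$, uniformly for $t\ge t_0>0$, whatever the initial condition. The exponent $3p$ cannot be lowered (Theorem 4.2 and Proposition 4.3).
3. For Hölder kernels and independently sampled neurons with Lorentzian initial voltages, we identify the fluctuations of (1.2) around (1.1) on finite time intervals (Theorem 6.4). There is no restriction on the coupling strength, and no smoothing of the spikes.

The proofs treat the spike count and the integrated voltage as the imaginary and real parts of the logarithm of a solution to a linear equation. The key facts are that this logarithm has universally bounded mean oscillation on short intervals, and that its time integral is differentiable with respect to the input, with an integrable derivative. We borrow quasi-derivatives from Savchuk and Shkalikov [17], Weyl's identity and Prüfer's angle from Sturm–Liouville theory [5], and Cauchy averaging from Lloyd [11] and from [14].

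### Overview

Section 2 fixes notation, and Section 3 introduces the hypotheses and the linear equation. Section 4 treats well-posedness and moments, Section 5 spatial projections, and Section 6 the network. We conclude in Section 7.

## 2. Mathematical setting and notation

The set $D\subset\mathbb R^d$ is compact, and $dx$ is a Borel probability measure on it, for instance normalised volume or area. We set $\mathbb X=C(D,\mathbb C)$ and $\mathbb W=C(D,L^1(D))$, and write $\|\cdot\|$ for their norms, for operator norms, and for supremum norms. A kernel in $\mathbb W$ defines an operator on $\mathbb X$ of no larger norm, denoted by the same letter.

For functions of time, $\|f\|_\tau$ is the $L^2(0,\tau)$ norm, $f_I$ is the mean over an interval $I$, and
$$
\mathcal Jf(t)=\int_0^tf,\qquad \operatorname{osc}_If=\Big(\frac1{|I|}\int_I|f-f_I|^2\Big)^{1/2}.
$$
For $\operatorname{Im}z>0$, the law $\mathrm{Cauchy}(z)$ has density $a\mapsto\pi^{-1}\operatorname{Im}z/|a-z|^2$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability as $N\to\infty$.

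**Lemma 2.1 (Sampling).** *Let $f\in C^\alpha(D\times D)$, $\alpha\in(0,1]$. Let $(x_k,Y_k)$ be i.i.d., with $x_k\in D$ and $Y_k$ integrable in a separable Hilbert space $\mathsf H$. Then*
$$
\mathbb E\Big\|\sum_{k\le N}\big(f(\cdot,x_k)Y_k-\mathbb E[f(\cdot,x_k)Y_k]\big)\Big\|_{C^{\alpha/2}(D,\mathsf H)}\le C_f\,\mathbb E\Big(\sum_{k\le N}\|Y_k\|^2\Big)^{1/2}.
$$

*Proof.* Extend $f$ to a Hölder function on a cube. By symmetrisation [10] it suffices to bound $\sum_k\pm f(\cdot,x_k)Y_k$, with independent random signs. Given the sample, the Kahane–Khintchine inequality bounds the $L^p$ norm of an increment by $C_p|x-x'|^\alpha(\sum\|Y_k\|^2)^{1/2}$. Apply Kolmogorov's continuity theorem with $p>2d/\alpha$. ∎

## 3. Problem with random data

We write $u=v+i\pi r$.

**Hypothesis 3.1 (Data).** *The kernels $w,c\in\mathbb W$ are real, $g:[0,\infty)\to C(D,\mathbb R)$ is bounded and continuous, $\Delta>0$, and $u_0\in\mathbb X$ satisfies $\operatorname{Im}u_0\ge0$.*

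**Hypothesis 3.2 (Random data).** *The data $(w,c,g,\Delta,u_0)$ are strongly measurable random variables in these spaces, and satisfy Hypothesis 3.1 almost surely. They need not be independent.*

### 3.1. Evolution equation in operator form

Set
$$
z=u-\frac\gamma2,\qquad K=c-\frac{i}{\pi}w,\qquad b=g-\frac{\gamma^2}4+\frac12\int_Dc(\cdot,x')\gamma(x')\,dx'.
$$
Then (1.1) becomes
$$
z'=z^2+i\Delta+b+\operatorname{Re}Kz,\qquad z(0)=z_0. \tag{3.1}
$$

### 3.2. The linear equation

A solution of $z'=z^2+E+Q'$ has the form $-\psi'/\psi$, where $\psi''+(E+Q')\psi=0$. For bounded $E$ and real $Q\in L^2$ we give this equation the meaning [17]
$$
\psi'=\phi-Q\psi,\qquad \phi'=Q\phi-(E+Q^2)\psi. \tag{3.2}
$$
For real Lipschitz $A$, this system is invariant under
$$
(Q,E,\phi)\mapsto(Q-A,\;E+A',\;\phi-A\psi). \tag{3.3}
$$
With $S=\int_{t_0}^tQ$, the variables $y_1=e^S\psi$ and $y_2=e^{-S}\phi$ satisfy
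$$
y_1'=e^{2S}y_2,\qquad y_2'=-(E+Q^2)e^{-2S}y_1. \tag{3.4}
$$
Thus $y_1\in C^1$, and for a nontrivial solution its zeros are simple.

A solution with $\psi(0)=1$ is *admissible* if $\psi$ has no zeros, or if $\psi,\phi,E$ are real. Its *logarithm* $Z$ is, in the first case, the continuous branch of $-\log\psi$ with $Z(0)=0$. In the second case it is
$$
Z(t)=-\log|\psi(t)|+i\pi n(t),
$$
where $n(t)$ counts the zeros of $\psi$ in $(0,t]$.

**Lemma 3.3 (Oscillation of the logarithm).** *There are absolute constants $\kappa_0\in(0,1)$ and $C_0\ge1$ with the following property. Consider an admissible solution and an interval $I=[t_0,t_0+h]$ with $h^2\|E\|\le\kappa_0$ and $h\operatorname{osc}_IQ\le\kappa_0$. Put $m=|\psi(t_0)|+h|\phi(t_0)-Q_I\psi(t_0)|$. Then $\operatorname{Im}Z$ varies by at most $2\pi$ on $I$, and*
$$
\sup_I\big(|\psi|+h|\phi-Q_I\psi|\big)\le C_0m,\qquad \frac1h\int_I|\psi|^2\ge\frac{m^2}{C_0},
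$$
$$
\frac1h\int_I\log^2\frac{|\psi|}m\le C_0,\qquad \operatorname{osc}_IZ\le C_0.
$$

*Proof.* By scaling and (3.3), assume $I=[0,1]$, $Q_I=0$ and $m=1$. Then $|S|\le\kappa_0$, and Grönwall's inequality in (3.4) gives the first bound. It also gives $|y_1'-y_2(0)|\le C\kappa_0\le1/100$ for small $\kappa_0$. The affine function $y_1(0)+ty_2(0)$ has $L^2$ norm at least $1/7$, which proves the second bound.

If $|y_2(0)|\le1/4$, then $y_1$ stays in a disc of radius $0.26$ whose centre has modulus at least $3/4$, and the remaining claims are immediate.

Otherwise, rotate so that $y_2(0)>0$. Then $(\operatorname{Re}y_1)'\ge1/8$, so $|y_1(t)|\ge|t-t_*|/8$ for some $t_*\in[0,1]$. This gives the third bound. The curve $y_1$ meets the imaginary axis at most once. Hence its argument varies by at most $2\pi$, and in the real case it has at most one zero. The last bound follows. ∎

**Lemma 3.4 (Coupled systems).** *Consider admissible solutions indexed by $x$ in a compact metric space $D$, with $x\mapsto Z(x)$ continuous into $L^2_{\rm loc}$. Suppose $Q=\operatorname{Re}KZ$, where $K$ is a linear operator on $C(D,\mathbb C)$, and $\|K\|\le\Lambda$, $\|E\|\le\Lambda^2$. Then the hypotheses of Lemma 3.3 hold for every $x$, on every compact interval of existence of length at most $h_0=\kappa_0/(2C_0\Lambda)$.*

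*Proof.* The condition on $E$ is clear. Fix $t_0$, and put $\mu(h)=h\sup_x\operatorname{osc}_{[t_0,t_0+h]}Q(x)$. This function is continuous, and $\mu(0+)=0$. The functional $f\mapsto Kf(x)$ is a measure of total variation at most $\Lambda$. Hence Minkowski's inequality gives
$$
\operatorname{osc}_IQ(x)\le\Lambda\sup_{x'}\operatorname{osc}_IZ(x').
$$
If $h\le h_0$ and $\mu(h)\le\kappa_0$, Lemma 3.3 now yields $\mu(h)\le C_0\Lambda h\le\kappa_0/2$. Thus $\mu$ cannot reach $\kappa_0$ on $(0,h_0]$. ∎

The next lemma is the Lorentzian reduction, in the form that we need. It is proved in Appendix A.

**Lemma 3.5 (Cauchy averaging).** *Let $q$ be real and continuous, and let $\eta\sim\mathrm{Cauchy}(i\Delta)$ and $a\sim\mathrm{Cauchy}(z_0)$ be independent. Let $Z$ be the logarithm of the solution of $\psi''+(\eta+q)\psi=0$, $\psi(0)=1$, $\psi'(0)=-a$. Then $\mathbb EZ(t)=\mathcal Jz(t)$, where $z'=z^2+i\Delta+q$ and $z(0)=z_0$.*

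## 4. Well-posedness and regularity of the solution

**Theorem 4.1 (Global solutions and universal bound).** *Let $D$ be any compact metric space, and $K$ any bounded linear operator on $C(D,\mathbb C)$. Let $b$ be real, bounded and continuous, let $\Delta>0$ and $\operatorname{Im}z_0\ge0$, and let $\Lambda\ge\|K\|+(\|b\|+\Delta)^{1/2}$. Then (3.1) has a unique solution in $C^1([0,\infty),C(D,\mathbb C))$. For $t>0$ it satisfies $\operatorname{Im}z>0$ and*
$$
\|z(t)\|\le\frac C\Delta\Big(\Lambda+\min\{t^{-1},\|z_0\|\}\Big)^3, \tag{4.1}
$$
*with an absolute constant $C$.*

*Proof.* The vector field is Lipschitz on bounded sets. There is therefore a unique maximal solution, and it suffices to prove (4.1) for it.

*Step 1: linear formulation.* Set $Z=\mathcal Jz$, $\psi=e^{-Z}$, $Q=\operatorname{Re}KZ$ and $\phi=(Q-z)\psi$. These solve (3.2) with $E=b+i\Delta$. Equation (3.1) also gives Weyl's identity
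$$
\big(|\psi|^2\operatorname{Im}z\big)'=\Delta|\psi|^2, \tag{4.2}
$$
so $\operatorname{Im}z>0$ for $t>0$.

*Step 2: lower bound on $\psi$.* Fix $t>0$, and let $h=\min(t,h_0)$ and $I=[t-h,t]$. By Lemma 3.4, Lemma 3.3 applies on $I$ at every $x$. Write
$$
z=(Q-Q_I)-\frac{\phi-Q_I\psi}{\psi}. \tag{4.3}
$$
The first term is real. Hence (4.2) gives
$$
\frac{\Delta hm^2}{C_0}\le|\psi(t)|^2\operatorname{Im}z(t)\le\frac{C_0m|\psi(t)|}h,
$$
that is, $|\psi(t)|\ge\Delta h^2m/C_0^2$.

*Step 3: the bound.* At time $t$, the second term of (4.3) is now at most $C_0^3/(\Delta h^3)$ in modulus. Since $\Delta h^2\le1$, Lemma 3.3 and Step 2 give, at every $x$,
$$
|Z(t)-Z_I|\le\big|\log(|\psi(t)|/m)\big|+C\le C/(\Delta h^2).
$$
Applying $K$ and using $\Lambda h\le1$, we obtain $|Q(t)-Q_I|\le C/(\Delta h^3)$. Thus $\|z(t)\|\le C(\Lambda+t^{-1})^3/\Delta$.

Finally, $\|z'\|\le(\|z\|+\Lambda)^2$. Hence $\|z(t)\|\le2(\|z_0\|+\Lambda)$ up to time $1/(2\|z_0\|+2\Lambda)$. Use the previous bound after this time, and recall that $\Delta\le\Lambda^2$. This completes (4.1). ∎

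### 4.1. $L^p$-regularity of the solution

**Theorem 4.2 (Solution with random data).** *Assume Hypothesis 3.2, and set $\Lambda=1+\|w\|+\|c\|+(\|g\|+\Delta)^{1/2}$. Then (1.1) has an almost surely unique global solution, which is strongly measurable in $C^1([0,T],\mathbb X)$ for every $T$. For $1\le p<\infty$ and $t_0>0$,*
$$
\Big\|\sup_{t\ge t_0}\|u(t)\|\Big\|_{L^p(\Omega)}\le C\big\|\Delta^{-1}(\Lambda+t_0^{-1})^3\big\|_{L^p(\Omega)}.
$$
*The same holds for $t_0=0$, with $\|u_0\|$ in place of $t_0^{-1}$.*

*Proof.* We have $\|K\|\le\|c\|+\|w\|$, $\|b\|\le\|g\|+\|c\|^2$ and $\|u-z\|\le\|c\|/2$. Apply Theorem 4.1 to each realisation, with $2\Lambda$ in place of $\Lambda$. Solutions are global and the vector field is locally Lipschitz, so the map from data to $C^1([0,T],\mathbb X)$ is continuous. Continuous maps preserve strong measurability. ∎

First-generation fields with bounded firing rate need only $p$ moments of the kernel [1]. The loss of a factor three here is real. To show this we construct waves by self-consistency, as in [9, 15].

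**Proposition 4.3 (The exponent is sharp).** *Let $D=[0,1]$, $c=g=0$, and fix $\Delta>0$. For every large integer $n$ there is a smooth kernel with $\|w\|\le Cn$, and a travelling wave of (1.1) with $\max_xr(x,t)\ge n^3/(C\Delta)$ for all $t$.*

*Consequently, for each $p\ge1$ there are random data, with $u_0$ depending on $w$, such that $w\in L^{p'}(\Omega,\mathbb W)$ for all $p'<3p$, while $\mathbb E\|u(t)\|^p=\infty$ for all $t$.*

*Proof.* Fix a small $\mu>0$. The potential $q(s)=\pi^2+\mu\cos2\pi s$ lies in the first instability region of Mathieu's equation [13]. Thus $\psi''+q\psi=0$ has a real solution with $\psi_0(s+1)=-\lambda\psi_0(s)$, where $\lambda>1$. By Sturm comparison it has exactly one zero $s_0$ per period.

The multiplier is simple, so $\psi_0$ continues analytically in $\delta$ to a Floquet solution $\psi_\delta$ for the potential $q+i\delta$, decaying at $-\infty$. For small $\delta>0$, the function $m_\delta=-\psi_\delta'/\psi_\delta$ is 1-periodic, and Weyl's identity gives
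$$
\operatorname{Im}m_\delta(s)=\delta\,|\psi_\delta(s)|^{-2}\int_{-\infty}^s|\psi_\delta|^2>0.
$$
Since $\psi_\delta(s_0)=O(\delta)$, we have $\operatorname{Im}m_\delta(s_0)\ge1/(C\delta)$.

Away from $s_0+\mathbb Z$, $\operatorname{Im}m_\delta\to0$ locally uniformly. Its integral over a period is positive and equals $\pi+o(1)$ modulo $2\pi$, because the multiplier tends to $-\lambda$. Hence the coefficients
$$
\hat r_j=\frac1\pi\int_0^1\operatorname{Im}m_\delta(s)\,e^{-2\pi ijs}ds,\qquad j=0,1,
$$
stay bounded away from zero. Take $\delta=\Delta/n^2$ and
$$
u(x,t)=n\,m_\delta(x+nt),\qquad w(x,x')=n\Big[\frac{\pi^2}{\hat r_0}+\mu\operatorname{Re}\frac{e^{2\pi i(x-x')}}{\hat r_1}\Big].
$$
Then $\int w(x,x')r(x',t)\,dx'=n^2q(x+nt)$, and $m_\delta'=m_\delta^2+q+i\delta$ shows that $u$ solves (1.1). For the last claim, choose $n$ at random with probabilities proportional to $n^{-3p-1}$. ∎

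**Remark 4.4 (Conductance-based synapses).** Global existence also holds for the model of [4], which reads
$$
u'=u^2+i\Delta+g+\sum_lG_l(v_l-u),\qquad(1+\tau_l\partial_t)^2G_l=w_lr.
$$
Here the sum is finite, $w_l\in\mathbb W$, $\tau_l>0$, $v_l\in\mathbb R$, and the initial data are continuous with $r\ge0$. Restarting at a positive time, we may assume $r>0$.

On a bounded time interval put $R(t)=\|\mathcal Jr(t)\|$, so that $\|G_l\|+\|G_l'\|\le C(1+R)$. With $G=\sum G_l$, the function $z=u-G/2$ solves $z'=z^2+i\Delta+q$, where
$$
q=g+\sum_lv_lG_l-G^2/4-G'/2\le C(1+R).
$$
Lemma 3.5 and Sturm comparison give $R\le C\sqrt{1+R}$. So $R$ and $q$ are bounded, and Theorem 4.1 with $K=0$ bounds $z$.

## 5. Spatially-projected problem

For first-generation fields, every bounded projector gives a globally well-posed scheme [1]. This is no longer so for
$$
z_n'=\Pi_n\big(z_n^2+i\Delta+b+\operatorname{Re}Kz_n\big),\qquad z_n(0)=\Pi_nz_0. \tag{5.1}
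$$

**Proposition 5.1 (Collocation and Galerkin schemes).** *Under the hypotheses of Theorem 4.1, if $\Pi_n$ is interpolatory with a real basis, then $z_n$ is global and*
$$
\|z_n(t)\|\le C\Delta^{-1}\|\Pi_n\|\big(\|\Pi_n\|\Lambda+t^{-1}\big)^3.
$$
*There is an orthogonal projector for which (5.1) blows up from an initial condition with $\operatorname{Im}z_0>0$.*

*Proof.* The nodal values solve (3.1) on the finite set of nodes, with an operator of norm at most $\|K\|\|\Pi_n\|$. Theorem 4.1 gives the first claim.

For the second, project orthogonally onto affine functions on $[-1,1]$, with $K=b=0$. Two-point Gauss quadrature is exact on cubics, so $y=z_n(1/\sqrt3)$ solves $y'=y^2+i\Delta$. Its initial value is $\int z_0(x)(1+\sqrt3x)\,dx$. The weight changes sign, so this can be any complex number. If $k^2=i\Delta$ and $y(0)=k\cot k$, then $y(t)=k\cot(k(1-t))$, which blows up at $t=1$. ∎

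## 6. Finite networks as random data

**Hypothesis 6.1 (Sampled network).** *The data are deterministic and satisfy Hypothesis 3.1, with $w,c\in C^\alpha(D\times D)$ for some $\alpha\in(0,1]$ and $\operatorname{Im}u_0>0$. The triples $(x_j,\eta_j,V_j(0))$ are i.i.d., and $x_j$ has law $dx$. Given $x_j$, the variables $\eta_j\sim\mathrm{Cauchy}(i\Delta)$ and $V_j(0)\sim\mathrm{Cauchy}(u_0(x_j))$ are independent.*

### 6.1. The network in operator form

We first give (1.2) a meaning across spikes. Define $K_N$, $\gamma_N$ and $b_N$ as $K$, $\gamma$ and $b$, with $dx'$ replaced by the empirical measure of the positions. In particular, $K_Nf(x)=N^{-1}\sum_kK(x,x_k)f_k$.

**Problem 6.2 (Spiking network).** Find real $Q_1,\dots,Q_N\in L^2_{\rm loc}[0,\infty)$ such that $Q_j=\operatorname{Re}K_NZ(x_j)$. Here $Z_j$ is the logarithm of the solution of (3.2) with
$$
Q=Q_j,\qquad E=\eta_j+b_N(x_j,\cdot),\qquad \psi_j(0)=1,\qquad \phi_j(0)=\gamma_N(x_j)/2-V_j(0).
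$$

The spikes are the zeros of $\psi_j$, and the voltage is
$$
V_j=\gamma_N(x_j)/2-\psi_j'/\psi_j=\gamma_N(x_j)/2+Q_j-\phi_j/\psi_j.
$$
Differentiation shows that (1.2) holds classically between spikes. If only neuron $k\ne j$ spikes at $t_*$, then $V_j(t_*+h)-V_j(t_*-h)\to w(x_j,x_k)/N$. Thus pulses act as usual, and gap junction currents are integrated as principal values. The following auxiliary fact is proved in Appendix A.

**Lemma 6.3.** *Problem 6.2 has a unique solution, which depends measurably on the triples.*

Fix $T>0$. For real $\varphi\in C^\alpha(D)$ and $\chi\in C_c^2(0,T)$, we measure the voltage and firing rate of the network by
$$
\langle u_N,\varphi\chi\rangle=\frac1N\sum_j\varphi(x_j)\Big[\operatorname{pv}\!\int V_j\chi\,dt+i\pi\sum_m\chi(t_j^m)\Big].
$$
For a function $u$, the same bracket means $\iint u\varphi\chi\,dx\,dt$.

### 6.2. The fluctuation theorem

Put $\varepsilon_N=\sqrt{\log N/N}$ and $\ell(\eta)=-\sqrt{\eta_-}+i\sqrt{\eta_+}$. Define
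$$
\mathcal B_N(f)=\frac1{N\varepsilon_N}\sum_{k=1}^N\Big(f(x_k)\ell(\eta_k)-\mathbb E[f(x_k)\ell(\eta_k)]\Big),\qquad \mathcal G_N(x)=\operatorname{Re}\mathcal B_N\big(K(x,\cdot)\big).
$$
Let $B_1,B_2$ be independent real white noises on $L^2(D)$. Set $\mathcal B=\sqrt{\Delta/\pi}\,(B_1+iB_2)$ and $\mathcal G(x)=\operatorname{Re}\mathcal B(K(x,\cdot))$. Then $\mathcal G$ is a Gaussian field with a continuous version, and
$$
\mathbb E\,\mathcal G(x)\mathcal G(x')=\frac\Delta\pi\int_D\Big[c(x,y)c(x',y)+\frac{w(x,y)w(x',y)}{\pi^2}\Big]dy.
$$
For $G\in C(D,\mathbb R)$, let $\zeta[G]$ solve the linearised field equation
$$
\zeta'=2z\zeta+\operatorname{Re}K\zeta+G,\qquad\zeta(0)=0.
$$

**Theorem 6.4 (Finite size acts as random data).** *Assume Hypothesis 6.1. Let $u$ solve (1.1), and let $u^{(N)}$ solve (1.1) with the random input $g+\varepsilon_N\mathcal G_N$. Then*
$$
\langle u_N,\varphi\chi\rangle=\langle u^{(N)},\varphi\chi\rangle+\varepsilon_N\mathcal B_N(\varphi)\int\chi+o_{\mathbb P}(\varepsilon_N). \tag{6.1}
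$$
*Moreover, $\mathcal G_N\to\mathcal G$ in law in $C(D)$, and*
$$
\sqrt{\frac N{\log N}}\,\langle u_N-u,\varphi\chi\rangle\longrightarrow\langle\zeta[\mathcal G],\varphi\chi\rangle+\mathcal B(\varphi)\int\chi \tag{6.2}
$$
*in law, jointly for finitely many test functions.*

Since $\zeta=O(t)$, the limit is nondegenerate when $\varphi\ne0$ in $L^2(D)$ and $\chi\ge0$ is nonzero and supported near $0$. The rate $\varepsilon_N$ therefore cannot be improved.

### 6.3. Response of a single neuron

The field supplies the input $q=b+\operatorname{Re}Kz$, which is bounded and continuous by Theorem 4.1. The *mark* of a neuron is $(x,\eta,a)$, where $a=V(0)-\gamma(x)/2$. Given $x$, the law of $a$ is $\mathrm{Cauchy}(z_0(x))$.

For real $P\in L^2(0,T)$, let $Z^P$ be the logarithm of the solution of (3.2) with
$$
Q=P,\qquad E=\eta+q(x,\cdot),\qquad\psi(0)=1,\qquad\phi(0)=-a.
$$
Put $F^P=Z^P-Z^0$ and $S=\mathcal JP$. We measure perturbations through the sets
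$$
\mathcal P_\varepsilon=\{(\tau,P):\tau\le T,\ \|S\|_\tau+\|P\|_\tau^2\le\varepsilon\},\qquad\mathcal P_{\varepsilon,\delta}=\{(\tau,P)\in\mathcal P_\varepsilon:\|P\|_\tau^2\le\delta\varepsilon\}.
$$
The square reflects the fact that moving a spike by $\varepsilon$ changes $Z$ by about $\sqrt\varepsilon$ in $L^2$. The next estimates are uniform in $P$, so they apply to perturbations that depend on all the marks.

**Proposition 6.5 (Single-neuron estimates).** *Assume Hypothesis 6.1.*

1. *$\mathbb E\|Z^0-t\,\ell(\eta)\|_T^2<\infty$.*
2. *For $N$ independent marks and $\varepsilon=\varepsilon(N)\to0$,*
$$
\sup\Big\|\frac1N\sum_k|F_k^{P_k}|\Big\|_\tau^2=o_{\mathbb P}(\varepsilon),
$$
*where the supremum is over $\tau,P_1,\dots,P_N$ with $(\tau,P_k)\in\mathcal P_\varepsilon$.*
3. *There is a compact Volterra operator $\mathcal L$ on $L^2(0,T)$, depending on the mark, with $\mathbb E[\|\mathcal L\|\mid x]\le C$ and*
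$$
\lim_{\varepsilon,\delta\to0}\varepsilon^{-1}\,\mathbb E\sup_{\mathcal P_{\varepsilon,\delta}}\|\mathcal JF^P-\mathcal LS\|_\tau=0.
$$
4. *The operator $\mathcal M_x=\mathbb E[\mathcal L\mid x]$ has a Volterra kernel which is bounded uniformly in $x$. If $S\in C^2$ and $S(0)=S'(0)=0$, then $\mathcal M_xS=\mathcal J^2\zeta$, where $\zeta'=2z(x,\cdot)\zeta+S''$ and $\zeta(0)=0$.*

The proof is in Appendix A.

### 6.4. Proof of Theorem 6.4

*Step 1: the Gaussian limit.* Splitting at $|\eta|=N$ gives
$$
\mathbb E\Big(\sum_k|\eta_k|\Big)^{1/2}\le\big(N\,\mathbb E[|\eta|;|\eta|\le N]\big)^{1/2}+N\,\mathbb E[|\eta|^{1/2};|\eta|>N]\le CN\varepsilon_N.
$$
By Lemma 2.1, $\mathbb E\|\mathcal G_N\|_{C^{\alpha/2}}\le C$. Hence $\mathcal G_N$ is tight in $C(D)$.

Now truncate at $|\eta|\le R_N=N\sqrt{\log N}$. With probability tending to one no summand is affected, and the centring of $\mathcal B_N$ changes by $o(1)$. The truncated summands are $O((\log N)^{-1/4})$. Furthermore,
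$$
\eta_+\eta_-=0,\qquad\mathbb E[\eta_\pm;|\eta|\le R_N]\sim(\Delta/\pi)\log N.
$$
Lindeberg's theorem shows that the finite-dimensional laws of $\mathcal B_N$ converge to those of $\mathcal B$. Thus $(\mathcal G_N,\mathcal B_N(\varphi))$ converges in law to $(\mathcal G,\mathcal B(\varphi))$, jointly for finitely many $\varphi$.

*Step 2: the error equation.* For all $x\in D$ define
$$
P=\operatorname{Re}(K_NZ-K\mathcal Jz)+t(b_N-b)-(\gamma_N-\gamma)/2,\qquad S=\mathcal JP.
$$
Note that $b_N-b$ does not depend on time. Transformation (3.3), with $A=Q_k-P(x_k)$, shows that $Z_k=Z_k^{P(x_k)}$. Writing $F_k=Z_k-Z_k^0$, we have
$$
P=\xi+\operatorname{Re}K_NF,\qquad\xi=\operatorname{Re}(K_NZ^0-K\mathcal Jz)+t(b_N-b)-(\gamma_N-\gamma)/2. \tag{6.3}
$$
Lemma 3.5 gives $\mathbb E[Z_k^0\mid x_k]=\mathcal Jz(x_k)$. Apply Lemma 2.1 with $Y_k=1$, with $Y_k=\gamma(x_k)$, and with $Y_k=Z_k^0-t\ell(\eta_k)$, using Proposition 6.5.1. This shows that $\gamma_N-\gamma$ and $b_N-b$ are $O_{\mathbb P}(N^{-1/2})$ in $C^{\alpha/2}(D)$, and that
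$$
\xi=\varepsilon_Nt\,\mathcal G_N+O_{\mathbb P}(N^{-1/2})\quad\text{in }C^{\alpha/2}(D,L^2(0,T)). \tag{6.4}
$$

*Step 3: linearisation up to a stopping time.* Fix $M\ge1$. Let $\tau\le T$ be the largest time such that $(\tau,P(x))\in\mathcal P_{M\varepsilon_N}$ for all $x$. By (6.3), (6.4) and Proposition 6.5.2,
$$
\sup_x\|P(x)\|_\tau^2=o_{\mathbb P}(\varepsilon_N). \tag{6.5}
$$
So there is a deterministic sequence $\delta_N\to0$ such that, with probability tending to one, $(\tau,P(x))\in\mathcal P_{M\varepsilon_N,\delta_N}$ for all $x$. Proposition 6.5.3 and Markov's inequality give
$$
\frac1N\sum_k\|\mathcal JF_k-\mathcal L_kS(x_k)\|_\tau=o_{\mathbb P}(\varepsilon_N). \tag{6.6}
$$
In particular, $N^{-1}\sum_k\|\mathcal JF_k\|_\tau=O_{\mathbb P}(\varepsilon_N)$. Since $K$ is Hölder, (6.3) and (6.4) now show that
$$
\|S\|_{C^{\alpha/2}(D,L^2(0,\tau))}=O_{\mathbb P}(\varepsilon_N). \tag{6.7}
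$$

*Step 4: averaging the response.* We claim that
$$
\sup_f\Big\|\frac1N\sum_k\mathcal L_kf(x_k)-\int_D\mathcal M_xf(x)\,dx\Big\|_T\to0
$$
in probability, where $f$ ranges over the unit ball of $C^{\alpha/2}(D,L^2(0,T))$. Partition $D$ into finitely many cells $D_l$ of diameter at most $h$. Freezing $f$ on each cell costs at most $Ch^{\alpha/2}(1+N^{-1}\sum_k\|\mathcal L_k\|)$. The law of large numbers in the separable space of compact operators [10] gives
$$
\frac1N\sum_k1_{D_l}(x_k)\mathcal L_k\to\int_{D_l}\mathcal M_x\,dx.
$$
Let $N\to\infty$ and then $h\to0$ to obtain the claim.

Extend $S$ by zero after $\tau$, and use the claim with (6.6) and (6.7). Uniformly for complex $\varphi$ in bounded subsets of $C^\alpha(D)$, we obtain
$$
\frac1N\sum_k\varphi(x_k)\mathcal JF_k=\int_D\varphi(x)\mathcal M_xS(x)\,dx+o_{\mathbb P}(\varepsilon_N)\quad\text{in }L^2(0,\tau). \tag{6.8}
$$

*Step 5: removing the stopping time.* Take $\varphi=K(x,\cdot)$ in (6.8), and integrate (6.3). In $L^2(0,\tau)$, uniformly in $x$,
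$$
S=\varepsilon_N\tfrac{t^2}2\mathcal G_N+\operatorname{Re}K\mathcal MS+o_{\mathbb P}(\varepsilon_N).
$$
Let $\zeta_N=\zeta[\mathcal G_N]$ and $S_N=\mathcal J^2(\mathcal G_N+\operatorname{Re}K\zeta_N)$. By Proposition 6.5.4, $\mathcal MS_N=\mathcal J^2\zeta_N$. Hence $\varepsilon_NS_N$ solves the same equation without remainder.

The kernel bound gives $\|\mathcal M_xf\|_t^2\le C\int_0^t\|f\|_s^2\,ds$. Grönwall's inequality therefore yields
$$
\sup_x\|S-\varepsilon_NS_N\|_\tau=o_{\mathbb P}(\varepsilon_N). \tag{6.9}
$$
If $\tau<T$, continuity implies $\sup_x(\|S\|_\tau+\|P\|_\tau^2)=M\varepsilon_N$. But $\|S_N\|\le C\|\mathcal G_N\|$, with $C$ independent of $M$. By (6.5), (6.9) and Step 1,
$$
\limsup_N\mathbb P(\tau<T)\le C/M.
$$
Since $M$ is arbitrary, (6.8) and (6.9) hold with $T$ in place of $\tau$.

*Step 6: the observables.* Integration by parts gives
$$
\langle u_N,\varphi\chi\rangle=\frac1N\sum_k\varphi(x_k)\Big[\frac{\gamma_N(x_k)}2\int\chi+\int\chi''\,\mathcal J(Z_k^0+F_k)\Big].
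$$
As in Step 2, the terms containing $\gamma_N$ and $Z_k^0$ contribute
$$
\langle u,\varphi\chi\rangle+\varepsilon_N\mathcal B_N(\varphi)\int\chi+O_{\mathbb P}(N^{-1/2}).
$$
By (6.8) and (6.9), the terms containing $F_k$ contribute $\varepsilon_N\langle\zeta_N,\varphi\chi\rangle+o_{\mathbb P}(\varepsilon_N)$. Step 1 and the continuity of $G\mapsto\zeta[G]$ now prove (6.2). Smooth dependence of (3.1) on its input gives $u^{(N)}=u+\varepsilon_N\zeta_N+O_{\mathbb P}(\varepsilon_N^2)$, which proves (6.1). ∎

## 7. Conclusions

Second-generation fields admit a theory with random data, with constants that are polynomial in the kernel norms and uniform in time. One source of random data is dictated by the network: to leading order, independent sampling produces a static Gaussian input. Asymptotic error bars for smooth averages of the spiking network can therefore be computed from the linearised field equation alone.

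The results have limits. We work in $C(D)$ and do not treat the $L^2$ setting of [1], on which the quadratic vector field is not defined. Theorem 6.4 concerns fixed time intervals and independent sampling. It does not cover excitabilities placed at deterministic quantiles, or neurons placed on a grid. Finally, the static fluctuation exceeds the shot-noise scale of [7] only by a factor $\sqrt{\log N}$, so both should matter at practical network sizes. A joint description of the two is a natural next step.

## Appendix A. Additional proofs

### Proof of Lemma 3.5

Allow $\eta$ and $a$ to be complex. For $\operatorname{Im}\eta\ge0$ and $\operatorname{Im}a>0$,
$$
-\operatorname{Im}(\psi'\bar\psi)=\operatorname{Im}a+\operatorname{Im}\eta\int_0^t|\psi|^2>0.
$$
So $\psi$ has no zeros, its logarithm $Z(t;\eta,a)$ is analytic in both parameters, and $\operatorname{Im}Z$ increases with $t$.

For real $\eta$, the value $\psi(t)$ is affine in $a$ with real coefficients. Hence $Z(t;\eta,\cdot)$ is constant, or a constant minus $\log(a-a_*)$ with $a_*$ real. In both cases it is the Poisson integral of its boundary values.

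These boundary values agree with the logarithm of the real solution. Indeed, near each zero of that solution $\operatorname{Im}\psi$ has a fixed sign, so $\operatorname{Im}Z$ increases there by $\pi+o(1)$ as $\operatorname{Im}a\downarrow0$. Averaging over $a$ therefore gives $Z(t;\eta,z_0)$.

The function $\eta\mapsto\psi(t;\eta,z_0)$ is entire of order at most $1/2$, with zeros $\lambda_n$ in the open lower half-plane. Hadamard's theorem gives $\sum|\lambda_n|^{-3/4}<\infty$ and
$$
Z(t;\eta,z_0)=Z(t;0,z_0)-\sum_n\log(1-\eta/\lambda_n).
$$
The $n$th logarithm has mean $\log(1-i\Delta/\lambda_n)$, and absolute mean $O(|\lambda_n|^{-3/4})$. Averaging over $\eta$ gives $Z(t;i\Delta,z_0)=\mathcal Jz(t)$.

Iterated averaging is legitimate by Tonelli's theorem. For real parameters, $\operatorname{Im}Z\ge0$ and $\operatorname{Re}Z\ge-C\sqrt{1+|\eta|}-\log(1+|a|)$, and this lower bound is integrable. ∎

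### Proof of Lemma 6.3

Suppose the solution is known on $[0,t_0]$, where $t_0\ge0$. Put $e_j=1$ if $\psi_j(t_0)=0$, and $e_j=0$ otherwise. For $Q_j$ in the unit ball of $L^2(t_0,t_0+h)$, system (3.4) gives $\psi_j=(t-t_0)^{e_j}\vartheta_j$, where
$$
\vartheta_j=(1-e_j)\psi_j(t_0)+e_j\phi_j(t_0)+O(\sqrt h).
$$
It also shows that $Q_j\mapsto\vartheta_j$ is Lipschitz into the supremum norm, uniformly for $h\le1$.

For small $h$ the function $\vartheta_j$ stays away from zero, and $Z_j=-e_j\log(t-t_0)-\log|\vartheta_j|+i\pi n_j(t_0)$. Thus $Q\mapsto\operatorname{Re}K_NZ$ preserves the product of unit balls, with Lipschitz constant $O(\sqrt h)$. Every solution lies in this product for small $h$. This proves local existence and uniqueness.

Suppose the maximal time $T_*$ is finite. Lemma 3.4, on the index set $\{1,\dots,N\}$, bounds $\operatorname{osc}_{[t_0,t]}Q_j$ as $t\uparrow T_*$, for a fixed $t_0$ close to $T_*$. Hence $Q_j\in L^2(0,T_*)$. The linear systems then extend to $T_*$ and the construction restarts, a contradiction.

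On each $[0,T]$ the solution map acts between Polish spaces and has a Borel graph, so it is Borel. ∎

### Proof of Proposition 6.5

Put $\nu=\sqrt{1+|\eta|}$ and $\sigma=\sqrt{\eta_-}$, and note that $\mathbb E\nu<\infty$. Unless stated otherwise, constants are independent of the mark, of $\varepsilon$, and of $(\tau,P)\in\mathcal P_\varepsilon$. Estimates involving $P$ hold on $[0,\tau]$. We take $\varepsilon\le1$ so small that $|S|\le\sqrt{T\varepsilon}\le1$.

In (3.4), with $Q=P$ and $t_0=0$, write
$$
X=(y_1,y_2/\nu)=\rho(\sin\theta,\cos\theta),\qquad\theta(0)\in(0,\pi).
$$
A superscript $0$ refers to $P=0$.

*Step 1: perturbation of the linear system.* The vector $Y=(\psi,\phi/\nu)$ solves a system whose matrix has symmetric part of norm at most $\sigma+C(1+P^2)$. Its forward and backward propagators are thus bounded by $Ce^{\sigma|t-s|}$, and so are those of $X$.

The matrix for $X$ differs from the unperturbed one by $O(\nu|S|+P^2)$. The matrix for $Y$ differs by $O(|P|+P^2)$, and $|X-Y|\le C\sqrt\varepsilon|Y|$. Applying Duhamel's formula to each system gives
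$$
|X-X^0|\le d_\varepsilon e^{\sigma t}|X(0)|,\qquad d_\varepsilon=C\min(\nu\varepsilon,\sqrt\varepsilon). \tag{A.1}
$$

*Step 2: neurons close to an unstable trajectory.* Let $\Gamma=\sup_{t\le T}e^{\sigma t}|X(0)|/|X^0(t)|$. We claim that
$$
\Gamma\le Ce^{2\sigma T},\qquad\mathbb P(\Gamma>R\mid x,\eta)\le\frac C{\nu R}\ \ (R\ge C),\qquad\mathbb E[\Gamma\mid x,\eta]\le C. \tag{A.2}
$$
The first bound follows from Step 1, and it implies the other two when $\sigma$ is bounded.

For large $\sigma$, write $\psi^0=\psi_1-a\psi_2$ in terms of the fundamental solutions. Comparison with constant coefficients gives $\psi_1(T)\asymp e^{\sigma T}$ and $\psi_2(T)\asymp e^{\sigma T}/\nu$. Hence $a_*=\psi_1(T)/\psi_2(T)\asymp\nu$. Step 1 gives $|X^0(T)|\le Ce^{\sigma(T-t)}|X^0(t)|$, and so
$$
\Gamma\le C\frac{e^{\sigma T}|X(0)|}{|\psi^0(T)|}\le C\Big(1+\frac\nu{|a-a_*|}\Big).
$$
For large $R$, the event $\Gamma>R$ forces $|a-a_*|\le C\nu/R\le a_*/2$. On this interval the density of $a$ is at most $C/\nu^2$. This proves the tail bound. Integrating it up to $Ce^{2\sigma T}$ proves the last bound.

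Call the mark *good* if $\Gamma d_\varepsilon\le1/2$, and *bad* otherwise. For small $\varepsilon$, the conditional probability of a bad mark is at most $Cd_\varepsilon/\nu\le C\varepsilon$. For fixed $\eta$ it vanishes once $\varepsilon$ is small enough. By dominated convergence,
$$
\mathbb E[\nu1_{\rm bad}]=o(\varepsilon). \tag{A.3}
$$
For a good mark, (A.1) gives $|X-X^0|\le|X^0|/2$, and
$$
|\theta-\theta^0|+|\log(\rho/\rho^0)|\le C\min(1,\nu\Gamma\varepsilon). \tag{A.4}
$$

*Step 3: the singular part of the logarithm.* The angle solves
$$
\theta'=\nu e^{2S}\cos^2\theta+\nu^{-1}(E+P^2)e^{-2S}\sin^2\theta. \tag{A.5}
$$
Since $P^2\ge0$ and $|E|\le C\nu^2$, we have $\theta'\ge\nu/C$ in strips of fixed width around $\pi\mathbb Z$. Each strip is therefore crossed at most once, and upwards. At most $C\nu$ strips are visited, because $\int|\theta'|\le C\nu$. Hence
$$
|\{t\le\tau:|\sin\theta(t)|\le s\}|\le Cs,\qquad s>0. \tag{A.6}
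$$

Let $L(\theta)=\log(1-e^{2i\theta})$, with the principal branch. Since $n=\lfloor\theta/\pi\rfloor$, we have $Z^P=S-\log\rho+i\theta-L(\theta)+\mathrm{const}$. Thus $F^P=F_{\rm r}-F_{\rm s}$, where
$$
F_{\rm r}=S-\log(\rho/\rho^0)+i(\theta-\theta^0),\qquad F_{\rm s}=L(\theta)-L(\theta^0).
$$
By (A.6), $\|L(\theta)\|_\tau\le C$. It follows that $\|F^P\|_\tau\le C\nu$ for every mark.

If $|\theta-\theta^0|\le h\le C$, then
$$
|F_{\rm s}|\le C\log\Big(1+\frac h{|\sin\theta|}\Big)+C\log\Big(1+\frac h{|\sin\theta^0|}\Big).
$$
This includes the jumps of $\operatorname{Im}L$, which intervene only when $|\sin\theta|\le h$. By (A.6), $\|F_{\rm s}\|_\tau^2\le Ch$. For good marks we conclude that
$$
\|F_{\rm r}\|_\tau+\|F_{\rm s}\|_\tau^2\le C\nu\Gamma\varepsilon. \tag{A.7}
$$
The same estimate shows that $Z^P$ depends continuously on $P$ in $L^2$. The suprema in the proposition may thus be taken over countable sets, and are measurable.

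*Step 4: Statement 1.* Sturm comparison gives $|\pi n^0(t)-t\sqrt{\eta_+}|\le C$. Step 1 and the definition of $\Gamma$ give
$$
|\log\rho^0-\sigma t|\le C+\log(1+|a|)+\log\Gamma.
$$
Since $\operatorname{Re}Z^0=-\log\rho^0-\log|\sin\theta^0|$, the statement follows from (A.2) and (A.6).

*Step 5: Statement 2.* By (A.2), (A.3) and (A.7), the bad marks and the terms $F_{\rm r}$ contribute $O_{\mathbb P}(\varepsilon)$ to the norm. They contribute $O_{\mathbb P}(\varepsilon^2)$ to its square.

For the remaining terms, set
$$
U_{kl}=\varepsilon^{-1}\sup\int_0^\tau|F_{{\rm s},k}||F_{{\rm s},l}|\,dt
$$
if both marks are good, and $U_{kl}=0$ otherwise. By (A.7), $U_{kl}\le C(\nu_k\Gamma_k\nu_l\Gamma_l)^{1/2}$, which is integrable.

For $k\ne l$, the unperturbed spike times of the two neurons are almost surely disjoint. This is because, given $(x,\eta)$, a prescribed time is a spike for at most one value of $a$. Cover $[0,T]$ by two closed sets, one avoiding the spikes of $k$ and the other avoiding those of $l$. On each set, one factor is $O(\varepsilon)$ uniformly by (A.4), and the other is $O(\sqrt\varepsilon)$ in $L^2$. Here the constants depend on the two marks.

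Thus $U_{kl}\to0$ almost surely, and in mean by dominated convergence. The diagonal terms contribute $O(1/N)$. Hence $\mathbb E[N^{-2}\sum_{k,l}U_{kl}]\to0$, which proves the statement.

*Step 6: Statement 3.* Let $\Phi$ be a primitive of $L$, and let $H(\theta)=L(\theta)\sin^2\theta$, which is periodic and $C^1$. Write (A.5) as
$$
\theta'/\nu=e^{2S}+\beta\sin^2\theta,\qquad\beta=\nu^{-2}(E+P^2)e^{-2S}-e^{2S}.
$$
Then $|\beta^0|\le C$ and $|\beta-\beta^0|\le C(|S|+P^2)$. Multiply by $L(\theta)$ and integrate. The chain rule applies because $\theta$ meets $\pi\mathbb Z$ finitely often. Subtracting the unperturbed identity, we obtain
$$
\mathcal JF^P=\mathcal JF_{\rm r}-\frac{\Phi(\theta)-\Phi(\theta^0)}\nu+\mathcal J\big[(e^{2S}-1)L(\theta)\big]+\mathcal J\big[\beta H(\theta)-\beta^0H(\theta^0)\big]. \tag{A.8}
$$
The singularities of $L$ are logarithmic. So the mean of $|L|$ over any interval with endpoint $\theta^0$ is at most $C(1+|L(\theta^0)|)$, and
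$$
|\Phi(\theta)-\Phi(\theta^0)|\le C|\theta-\theta^0|\,(1+|L(\theta^0)|).
$$
By (A.4), (A.6), (A.7) and the Cauchy–Schwarz inequality, good marks satisfy
$$
\|\mathcal JF^P\|_\tau\le C\nu\Gamma\varepsilon. \tag{A.9}
$$

Now fix the mark, and let constants depend on it. It is good for small $\varepsilon$. We linearise (A.8) on $\mathcal P_{\varepsilon,\delta}$ as follows.

- The matrix of (3.4) equals the unperturbed one, plus a term linear in $S$, plus $O(S^2+P^2)$. By Duhamel's formula, $\theta-\theta^0$ and $\log(\rho/\rho^0)$ are Volterra operators with bounded kernels applied to $S$, up to $O(\varepsilon^2+\delta\varepsilon)$ uniformly in time.
- The difference $\Phi(\theta)-\Phi(\theta^0)-L(\theta^0)(\theta-\theta^0)$ is $o(\varepsilon)$ in $L^2$, uniformly in $P$. Indeed, after division by $\varepsilon$, its supremum over $|\theta-\theta^0|\le C\varepsilon$ tends to zero away from the spike times. It is dominated by $C(1+|L(\theta^0)|)$.
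- By (A.7), $(e^{2S}-1)L(\theta)=2SL(\theta^0)+O(\varepsilon^{3/2})$ in $L^1$.
- Since $H\in C^1$, the last integrand in (A.8) is linear in $S$ and $\theta-\theta^0$, up to $o(\varepsilon)+O(\delta\varepsilon)$ in $L^1$.

The linear terms define a Volterra operator $\mathcal L$. Its kernel depends measurably on the mark, and is bounded by $C(1+|L(\theta^0(t))|+|L(\theta^0(s))|)$. It is therefore Hilbert–Schmidt, and
$$
\varepsilon^{-1}\sup_{\mathcal P_{\varepsilon,\delta}}\|\mathcal JF^P-\mathcal LS\|_\tau\to0\qquad\text{as }\varepsilon,\delta\to0.
$$
Apply this and (A.9) to small multiples of a fixed smooth $P$. By density, $\|\mathcal L\|\le C\nu\Gamma$, with the mark-independent constant of (A.9), up to an absolute factor.

The last supremum, divided by $\varepsilon$, is consequently at most $C\nu\Gamma+C\varepsilon^{-1}\nu1_{\rm bad}$. Dominated convergence on the good marks, and (A.3) on the bad ones, prove the statement. The same argument works conditionally on each $x$.

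*Step 7: Statement 4.* Let $S\in C^2$ with $S(0)=S'(0)=0$, and take $P=hS'$ with $h\to0$. By (3.3), this perturbation replaces $q$ by $q+hS''$ and leaves the initial data unchanged. Lemma 3.5 gives $\mathbb E[Z^P\mid x]=\mathcal Jz_h$, where $z_h'=z_h^2+i\Delta+q+hS''$ and $z_h(0)=z_0(x)$.

Differentiate at $h=0$, using the conditional form of Statement 3. This gives $\mathcal M_xS=\mathcal J^2\zeta$. Finally,
$$
\zeta=S'+2zS+\tilde\zeta,\qquad\tilde\zeta'=2z\tilde\zeta+(4z^2-2z')S,\qquad\tilde\zeta(0)=0.
$$
Since $z$ and $z'$ are bounded on $D\times[0,T]$, the map $S\mapsto\mathcal J^2\zeta$ has a uniformly bounded Volterra kernel. By density, this is the kernel of $\mathcal M_x$. ∎
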